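# Stein's phenomenon for mandatory covariates in sparse regression: when a penalty can dominate the M-unpenalized lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The ridle puts a ridge penalty on mandatory covariates and a lasso penalty on optional ones. Without optional variables, penalizing three or more covariates can reduce prediction risk at every parameter value. We ask whether this guarantee survives joint fitting with the lasso.

**Methods:** We compare in-sample prediction risks for a fixed design, Gaussian errors and a fixed lasso parameter. The penalty on the mandatory coefficients is either arbitrary and fixed, or convex and chosen from their unpenalized estimate.

**Results:** Let there be m mandatory covariates, and let k be the rank of their cross-product matrix with the optional variables. For designs of full column rank, some such penalty dominates no penalty if and only if m − k ≥ 3. For these designs, if k ≥ 1, no ridle tuned from the unpenalized mandatory estimate dominates, whatever m is. The ridle result extends to almost every design with at least 2m observations and more predictors than observations, provided the tuning parameter decays faster than the reciprocal norm of that estimate.

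**Conclusions:** In these settings, correlation with the optional variables removes Stein's guarantee from the joint fit. For m ≥ 3, holding the optional coefficients fixed while shrinking the mandatory ones restores it.

## Background

Genomic regressions often contain a few covariates, such as age or receptor status, that must stay in the model, together with many candidate genes. The lasso [1] is commonly applied with no penalty on the first group. Zhai, Hsu and Daye [2] called this the M-unpenalized lasso and proposed the ridle, which applies a ridge penalty instead. Their theory concerns limiting distributions and sign consistency. In all twelve of their simulation settings, the ridle had the smaller median prediction error.

There is a classical reason to hope for a theorem behind this observation. Without optional variables, the M-unpenalized lasso is least squares, which shrinkage dominates in three or more dimensions [3, 4]. Ridge regression with a data-driven parameter also dominates it under conditions on the design [5, 6]. Those results involve no simultaneous variable selection.

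Work that combines the lasso with shrinkage has addressed other comparisons. The lava estimator [7] splits every coefficient into sparse and dense parts. Liu [8, 9] gives conditions under which ridge refitting of the selected variables improves prediction. Yüzbaşı [10] combines Stein shrinkage with a selected submodel containing a mandatory core. We know of no result that decides when a penalty on the mandatory covariates is uniformly better than none.

In this article we settle that question for full-rank designs and two broad classes of penalties. Stein's threshold of three still applies, but only the mandatory directions orthogonal to every optional variable count towards it. The "Methods" section defines the estimators, "Results" states the theorems, and "Discussion" describes their limits. Proofs are in Additional file 1.

## Methods

### Penalties on the mandatory covariates

Let
$$y=\mu+\varepsilon,\qquad \mu=X\beta^0+Z\gamma^0,\qquad \varepsilon\sim N(0,I_n).$$
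The p columns of X are optional. The m columns of Z are mandatory and linearly independent. The error variance is known and scaled to one. Fix λ₁ > 0, put λ = λ₁/2, and consider
$$(\hat\beta,\hat\gamma)\in\arg\min_{\beta,\gamma}\ \|y-X\beta-Z\gamma\|^2+\lambda_1\|\beta\|_1+P(\gamma).\tag{1}$$
The ridle has $P(\gamma)=\lambda_2\|\gamma\|^2$. The M-unpenalized lasso has P = 0, and we write it as $(\hat\beta_0,V)$.

We use three kinds of penalty.

- A *fixed penalty* is any lower semicontinuous $P:\mathbb R^m\to[0,\infty]$ that is finite somewhere. It need not be convex.
- An *adaptive penalty* is $P=P_V$, where each $P_v$ is a convex fixed penalty and $(v,\gamma)\mapsto P_v(\gamma)$ is Borel. Examples include generalized ridge and adaptive lasso penalties with weights computed from V.
- A *plug-in ridle* is the special case $\lambda_2=\tau(V)$, with $\tau:\mathbb R^m\to[0,\infty)$ Borel. The known-variance rules $m/\|V\|^2$ of [11] and $m/\|ZV\|^2$ of [12] are of this form.

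Write $\hat\mu=X\hat\beta+Z\hat\gamma$ and $R=E\|\hat\mu-\mu\|^2$. Let $\hat\mu_0$ and $R_0$ be the same quantities for the M-unpenalized lasso. An estimator is *no worse* if $R\le R_0$ for all $(\beta^0,\gamma^0)$. It *dominates* if the inequality is also strict somewhere. Finally, put
$$B=(Z^TZ)^{-1}Z^TX,\qquad \tilde X=X-ZB,\qquad k=\operatorname{rank}(Z^TX).$$

### Two special cases

**Orthogonal design case.** If $Z^TX=0$, problem (1) splits into a lasso and a penalized regression on Z. The classical theory applies to the second part.

**One optional predictor.** Suppose p = 1, $\|X\|=1$, $Z^TZ=I$ and $\|B\|<1$. Then
$$V=\hat\gamma(\mathrm{ols})+B\,\{\hat\beta(\mathrm{ols})-\hat\beta_0\}.$$
When $|\beta^0|$ is large, V has bias close to $\pm\lambda B/(1-\|B\|^2)$, with the sign of $\beta^0$. A penalty on γ cannot tell which sign applies, so any movement along B adds to the bias for one of the two signs. This cost is of first order in the movement, whereas Stein's gain at large $\gamma^0$ is of second order. The theorems below show that the cost cannot be avoided.

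## Results

### Arbitrary penalties

**Theorem 1.** *Suppose [X, Z] has full column rank.*

*(a) If m − k ≤ 2, every fixed or adaptive penalty that is no worse yields the M-unpenalized lasso almost surely.*

*(b) If m − k ≥ 3, there are a fixed penalty and an adaptive quadratic penalty each having $R<R_0$ at every parameter value.*

**Remark 1.** For almost every design with n ≥ m + p, we have k = min(m, p). Domination is then possible exactly when m ≥ p + 3. The sizes of the correlations and of λ₁ play no part.

### The ridle

The ridle shrinks all mandatory directions at once, so it cannot confine itself to the m − k harmless ones.

**Theorem 2.** *Suppose [X, Z] has full column rank and $Z^TX\ne0$. If a plug-in ridle is no worse, then τ = 0 almost everywhere.*

**Remark 2.** If $Z^TZ=I$, $Z^TX=0$ and m ≥ 3, the rule $\tau(v)=(m-2)/\|v\|^2$ dominates. By Theorem 2, one arbitrarily small correlation excludes this rule and every other plug-in rule, however large m is.

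### More predictors than observations

**Theorem 3.** *Suppose p ≥ n − m ≥ m, and fix Z. For Lebesgue-almost every X the following holds. If a plug-in ridle is no worse and $\tau(v)\|v\|\to0$ as $\|v\|\to\infty$, then τ = 0 almost everywhere.*

**Remark 3.** All simulations and the breast cancer data in [2] satisfy this dimension condition. The rules of [11, 12] satisfy the decay condition.

### Arbitrary tuning rules

Cross-validation uses more of the data than V. For such rules we exclude any guaranteed gain of polynomial size.

**Theorem 4.** *Suppose [X, Z] has full column rank and $Z^TX\ne0$. Let λ₂ be any nonnegative measurable function of y, possibly randomized. There are no constants η > 0 and K for which the ridle satisfies*
$$R_0-R\ge\eta\,(1+\|\gamma^0\|)^{-K}\quad\text{for all }(\beta^0,\gamma^0).\tag{2}$$

### Sparse signals

The preceding proofs use large optional effects on many variables. For the classical rules, one relevant optional variable is enough.

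**Theorem 5.** *Let n > m and p ≥ 1, and fix Z. For almost every X there are a vector $\beta^0$ with one nonzero entry and a vector $\bar b\ne0$ with the following property. Suppose*
$$\tau(v)\sim q(v/\|v\|)\,\|v\|^{-\alpha}\quad\text{as }\|v\|\to\infty,$$
*where α > 1 and q is positive and continuous. Then, for every unit vector w and $\gamma^0=\Lambda w$, the plug-in ridle satisfies*
$$\lim_{\Lambda\to\infty}\Lambda^{\alpha-1}(R_0-R)=2q(w)\,w^T\bar b.$$

Thus these rules eventually lose along every ray in an open half-space. For α = 2 the loss has order $1/\|\gamma^0\|$, which is larger than the order $1/\|\gamma^0\|^2$ of the James–Stein gain.

### A guarantee that survives

The next statement is a direct application of Stein's result. It identifies the refitting of β as the source of the difficulty.

**Proposition 1.** *Let m ≥ 3 and let X be arbitrary. Compute $\hat\beta_0$ from the part of y orthogonal to Z, keep it fixed, and replace V by $\|ZV\|^2V/(m-2+\|ZV\|^2)$. Then*
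$$R_0-R\ \ge\ \frac{(m-2)^2}{m-2+E\|ZV\|^2}>0.$$
*If [X, Z] has full column rank, (2) holds with K = 2.*

## Discussion

These results do not contradict the simulations in [2], which concern particular parameter values, random designs and cross-validated tuning. They show that a plug-in ridle trades risk between parameter values once the two groups of variables are correlated. Theorem 5 exhibits both sides of the trade.

Several limits remain. Theorem 1 compares penalties within (1) and does not assert admissibility among all estimators, as Proposition 1 shows. For tuning rules that inspect the optional fit, Theorem 4 excludes (2) but does not exclude domination by a smaller margin. When there are more predictors than observations, we treat only plug-in ridles satisfying a decay condition.

## Conclusions

For a full-rank Gaussian regression, a fixed or adaptive penalty on m mandatory covariates can dominate the M-unpenalized lasso exactly when $m-\operatorname{rank}(Z^TX)\ge3$. A plug-in ridle can do so only if $Z^TX=0$. With three or more mandatory covariates, shrinking after the lasso has been fitted gives a uniform improvement for every design.

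## Additional file 1: Proofs

We write Π for orthogonal projections, $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and C for constants that may change from line to line. The symbol $E_\theta$ refers to $v\sim N(\theta,I_m)$. Integrating a risk inequality against priors with slowly varying cutoffs is the classical method of [13, 14].

We use one consequence of Stein's identity [15]. If $w\sim N(\vartheta,I_d)$ and d ≥ 3, then
$$E\Big\|\frac{\|w\|^2\,w}{d-2+\|w\|^2}-\vartheta\Big\|^2\le d-E\frac{(d-2)^2}{d-2+\|w\|^2}.\tag{3}$$

### The limit of strong optional effects

Let $\mathcal C$ be the column space of [X, Z]. Call a set S of optional variables with signs s *saturated* if the columns of $[X_S,Z]$ are a basis of $\mathcal C$ and the vector $\rho\in\mathcal C$ defined by
$$X_S^T\rho=\lambda s,\qquad Z^T\rho=0$$
satisfies $|x_j^T\rho|<\lambda$ for $j\notin S$. Define
$$\omega=\lambda(\tilde X_S^T\tilde X_S)^{-1}s,\qquad b=B_S\omega,\qquad \check Z=(I-\Pi_{X_S})Z,\qquad G=(\check Z^T\check Z)^{-1}.$$
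Then $\rho=\tilde X_S\omega=X_S\omega-Zb$. The pair (S, −s) is also saturated, with the same G and with b replaced by −b.

Replace $|\beta_j|$ in (1) by $s_j\beta_j$ for $j\in S$. Up to a constant, this *linearized* objective is
$$\|y-\rho-X\beta-Z\gamma\|^2+2\sum_{j\notin S}(\lambda|\beta_j|-\beta_jx_j^T\rho)+P(\gamma).$$
For P = 0, its unique minimizer has $\beta_{S^c}=0$ and fit $\Pi_{\mathcal C}y-\rho$. If $\beta^0$ is supported on S, the mandatory part of this minimizer is
$$V=\gamma^0+b+G\check Z^T\varepsilon\sim N(\gamma^0+b,G).$$
For general P, minimizing over $\beta_S$ leaves
$$\|\check Z(V-\gamma)-(I-\Pi_{X_S})X_{S^c}\beta_{S^c}\|^2+2\sum_{j\notin S}(\lambda|\beta_j|-\beta_jx_j^T\rho)+P(\gamma).\tag{4}$$

Choose an orthogonal Q with $Q^TGQ=A=\operatorname{diag}(a_i)$. Use the columns of $\check ZG^{1/2}Q$ as an orthonormal basis of the column space of $\check Z$. The coordinates of $\check ZV$ and $\check Zb$ are
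$$v=Q^TG^{-1/2}V\sim N(\theta,I),\qquad c=Q^TG^{-1/2}b.$$
The mean θ ranges over $\mathbb R^m$ as $\gamma^0$ does.

Let g(v) be the coordinate vector of the residual at the minimum of (4). This residual equals $\hat\mu_0-\hat\mu$ in the linearized problem, and it is unique for convex P. For a fixed penalty with $S^c$ empty, it is unique for almost every v. Indeed, the minimum value is a quadratic in V minus a finite convex function, and the minimizer is unique wherever that function is differentiable.

**Lemma 1.** *Let (S, s) be saturated. Consider a plug-in ridle or, if $S^c$ is empty, any fixed or adaptive penalty. If it is no worse, then $E_\theta\|g\|^2$ is bounded in θ and*
$$E_\theta\|g\|^2\le2E_\theta\,g^T(v-\theta+c)\quad\text{for all }\theta.\tag{5}$$

*Proof.* Take $\beta^0_S=\ell s$ and $\beta^0_{S^c}=0$, and fix ε. With or without the penalty, a linearized minimizer has $\hat\beta_S=\ell s+O(1)$. For large ℓ its signs are s, so the true and linearized objectives agree there. The linearized objective never exceeds the true one. Hence every true minimizer is a linearized minimizer, and for almost every ε the true and linearized fits eventually coincide.

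Put $r_0=y-\hat\mu_0$. Since $Z^Tr_0=0$ and $\|X^Tr_0\|_\infty\le\lambda$, the vector $\Pi_{\mathcal C}r_0$ is bounded. Also $\hat\mu_0-\mu=\Pi_{\mathcal C}(\varepsilon-r_0)$. Apply dominated convergence to $R_0$ and Fatou's lemma to R as ℓ → ∞. The two limiting errors differ only in the column space of $\check Z$, so
$$E_\theta\|v-\theta+c-g\|^2\le E_\theta\|v-\theta+c\|^2=m+\|c\|^2.$$
Both claims follow. ∎

### Proof of Theorem 1

**(a)** Let S contain all optional variables. Every sign vector s is saturated, and (4) does not involve s. One function g therefore satisfies (5) for all the vectors $c_s$. Since $b=\lambda B(\tilde X^T\tilde X)^{-1}s$, these vectors span a space of dimension k.

Use superscripts (1) and (2) for components in this space and in its orthogonal complement. There is κ > 0 with $\max_s|c_s^Tx|\ge\kappa\|x^{(1)}\|$ for all x.

The function $f(\theta)=E_\theta g$ is smooth and bounded, with bounded derivatives, and $\operatorname{div}f=E_\theta\,g^T(v-\theta)$. Using (5) for all s, together with $c_{-s}=-c_s$, gives
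$$\|f\|^2+2\kappa\|f^{(1)}\|\le2\operatorname{div}f.$$
Put $W=\exp(-\kappa\langle\theta^{(1)}\rangle)$, and let $\chi(\theta^{(2)})$ be Lipschitz with compact support. Multiply by $W\chi^2$ and integrate by parts. Since $\|\nabla W\|\le\kappa W$, the term involving ∇W is absorbed by $2\kappa\|f^{(1)}\|$. This leaves
$$\int\|f\|^2W\chi^2\le4\int\|f\|\,W|\chi|\,\|\nabla\chi\|,\qquad\text{so}\qquad\int\|f\|^2W\chi^2\le16\int W\|\nabla\chi\|^2.$$
In dimension m − k ≤ 2, there are cutoffs χ → 1 with $\int\|\nabla\chi\|^2d\theta^{(2)}\to0$. In dimension zero, take χ = 1. As W is integrable in $\theta^{(1)}$, we obtain f = 0. Completeness of the normal location family gives g = 0 almost everywhere.

For an adaptive penalty, convexity now shows that x minimizes $P_x$ for almost every x.

For a fixed penalty, there is a set of full measure on which
$$P(x)\le P(\gamma)+(x-\gamma)^TG^{-1}(x-\gamma)\quad\text{for all }\gamma.$$
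On this dense set $|P(x)-P(x')|\le C\|x-x'\|^2$. Chaining through nearby points shows that P is constant there. Letting x → γ shows that this constant is the minimum of P.

In the original problem, V is Gaussian conditionally on $(I-\Pi_Z)y$, so it has a density. In both cases, therefore, $(\hat\beta_0,V)$ almost surely minimizes the penalty as well as the rest of (1). The rest of (1) is strictly convex, so this point is the only minimizer.

**(b)** Let N consist of the vectors in the column space of Z that are orthogonal to X. Its dimension is d = m − k. If P depends only on $x=\|\Pi_NZ\gamma\|$, problem (1) separates. The fit orthogonal to N is unchanged, and the fit in N is a function of $w=\Pi_Ny=\Pi_NZV$.

The adaptive penalty $(d-2)x^2/\|w\|^2$ gives the estimator in (3). The fixed penalty
$$\int_0^x\big(\sqrt{u^2+4(d-2)}-u\big)\,du$$
gives $(1-(d-2)/\|w\|^2)_+w$, by its first-order condition. This is the positive-part James–Stein estimator, whose risk is below d everywhere [16]. Its representation as a penalized estimator is known; see [17]. ∎

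### Two lemmas for the ridle

Regard τ as a function of v, and put
$$\tau_*=\min(\tau,1),\qquad T(\theta)=E_\theta\tau_*,\qquad g_i^\circ=\frac{a_i\tau}{1+a_i\tau}\,v_i.$$
When $\beta_{S^c}=0$ in (4), the residual is $g^\circ$. We have $E_\theta(\tau_*v)=\theta T+\nabla T$. Splitting the expectation at $\|v-\theta\|=x$ gives
$$\|\nabla T\|\le xT+Ce^{-x}\qquad(x\ge1).\tag{6}$$
Define $\mathcal L\psi=\sum_ia_i(\theta_i\partial_i\psi-\partial_i^2\psi)$.

**Lemma 2.** *Suppose $g^+$ and $g^-$ satisfy (5) with c and −c respectively. Suppose also that $\|g^\pm\|\le\|v\|$ and that $g^\pm=g^\circ$ outside a bounded set. Let ψ ≥ 0 be smooth, with $\langle\theta\rangle(\psi+\|\nabla\psi\|+\|\nabla^2\psi\|)$ integrable. Then*
$$\int\psi\,|c^TA(\theta T+\nabla T)|+\int T\mathcal L\psi\le C\int e^{-\|\theta\|}\psi,\tag{7}$$
*where C does not depend on ψ.*

*Proof.* Write $g^\circ=\tau_*Av+e$. Then $\|e\|\le C\tau_*^2\|v\|$ and $\|g^\circ\|\ge\tau_*\|v\|/C$. For a large constant $C_1$, on the event $\|v\|\ge C_1(1+\|v-\theta\|)$ we have
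$$g^\pm=g^\circ,\qquad 2|e^T(v-\theta\pm c)|\le\|g^\circ\|^2.$$
Off this event, $\|\theta\|\le(C_1+1)(1+\|v-\theta\|)$ and all integrands are $O(\langle v-\theta\rangle^2)$. Their contribution is therefore $O(e^{-\|\theta\|})$. Thus (5) gives
$$0\le E_\theta\,\tau_*v^TA(v-\theta\pm c)+Ce^{-\|\theta\|}.$$
Taking the less favourable sign,
$$|c^TA(\theta T+\nabla T)|\le\operatorname{div}A(\theta T+\nabla T)+Ce^{-\|\theta\|}.$$
Multiply by ψ and integrate by parts. ∎

**Lemma 3.** *Let $\xi\sim N(0,I_d)$, and write $h_K(\|x\|)=E\|x+\xi\|^{2K}$ for positive integers K. Then $h_K$ is increasing. For any δ, H > 0 and all large K, we have $rh_K'(r)\ge Hh_K(r)$ for all r ≥ δ. In particular, $h_K(2\delta)\ge2^Hh_K(\delta)$.*

*Proof.* By the noncentral chi-square moment formula, $h_K$ is a polynomial in $r^2$ with positive coefficients. The ratio of its terms of degrees 2j + 2 and 2j is
$$\frac{(K-j)r^2}{(j+1)(2j+d)}.$$
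The quantity $rh_K'/h_K$ is the mean degree under weights proportional to these terms. It increases with r. At r = δ it tends to infinity with K, because each of the displayed ratios does. ∎

### Proof of Theorem 2

Let S contain all optional variables, and choose s with c ≠ 0. Then $g=g^\circ$ for both s and −s.

Rotate within the eigenspaces of A so that c has at most one nonzero coordinate in each. Among these coordinates, give index 1 to the one with the largest $a_i$. Put $J=\{i\ge2:c_i\ne0\}$ and $\theta'=(\theta_2,\dots,\theta_m)$. Choose κ ∈ (0, 1) with $a_i\le\kappa a_1$ for $i\in J$.

**Step 1: moments in the first coordinate.** Fix K, and then fix N with $2N(1-\kappa)\ge K+3$. For Λ ≥ N and 0 < δ ≤ 1, put
$$\psi=\langle\theta_1\rangle^K\langle\theta'\rangle^{-m-2}(1+x)^{-N}e^{-\delta\langle\theta_1\rangle},\qquad x=\frac{\|\theta_J\|^2}{\Lambda^2\langle\theta_1\rangle^{2\kappa}}.$$
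Apply $\sum_ia_i\theta_i\partial_i$ to the logarithms of the four factors. The results are bounded below, respectively, by
$$Ka_1(1-\langle\theta_1\rangle^{-2}),\qquad-(m+2)\max_ia_i,\qquad-2N\kappa a_1\langle\theta_1\rangle^{-2},\qquad-\delta a_1\langle\theta_1\rangle.$$
The third bound uses $a_i\le\kappa a_1$ on J.

With $U=\log\psi$, each $|\partial_i^2U|+(\partial_iU)^2$ is at most $C+C_K\langle\theta_1\rangle^{-2}$. Here C is independent of K because Λ ≥ N, and neither constant depends on Λ or δ. For all large K it follows that
$$\mathcal L\psi\ge\big(2-C_K\langle\theta_1\rangle^{-2}-\delta a_1\langle\theta_1\rangle\big)\psi.$$

Choose a small η > 0. On the set where $|\theta_1|$ is large and $\|\theta_J\|\le\eta|\theta_1|$, inequality (6) gives
$$|c^TA(\theta T+\nabla T)|\ge\eta\langle\theta_1\rangle T-Ce^{-\langle\theta_1\rangle^{1/2}}.$$
Insert both estimates in (7), take $\delta a_1\le\eta$, and use T ≤ 1 for the remaining terms. This yields
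$$\int T\psi\le C_K+\delta a_1\int_{\|\theta_J\|>\eta|\theta_1|}\langle\theta_1\rangle\psi,$$
with $C_K$ independent of Λ and δ.

In the last integral, $(1+x)^{-N}\le C_{K,\Lambda}\langle\theta_1\rangle^{-K-3}$, so the integral is bounded uniformly in δ. Let δ → 0 and then Λ → ∞. Gaussian convolution changes the limiting polynomial weight by a bounded factor, so
$$\int\tau_*(v)\langle v_1\rangle^K\langle v'\rangle^{-m-2}dv<\infty\quad\text{for every }K.\tag{8}$$

**Step 2: vanishing.** Adding (5) for c and −c gives $E_\theta\,g^T(v-\theta)\ge0$. Integrate this against $\theta_1^{2K}\langle\theta'\rangle^{-m-3}$. Fubini's theorem applies by (8), and gives
$$\int g^T\nabla(h\bar w)\le0.$$
Here $h=h_K(|v_1|)$ with d = 1, and $\bar w(v')$ is the Gaussian convolution of $\langle v'\rangle^{-m-3}$.

We have $\|v'\|\,\|\nabla\bar w\|\le C\bar w$, and each $a_i\tau/(1+a_i\tau)$ is comparable to $\tau_*$. Hence
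$$g^T\nabla(h\bar w)\ge\tau_*\Big(\eta\,\frac{|v_1|h_K'}{h_K}-C\Big)h\bar w,$$
with η > 0 and C independent of K.

Fix δ > 0 and H with ηH ≥ C + 1. For large K, Lemma 3 gives
$$\int_{|v_1|\ge\delta}\tau_*h\bar w\le C\int_{|v_1|<\delta}h\bar w\le C'\delta\,h_K(\delta),$$
and therefore
$$\int_{|v_1|\ge2\delta}\tau_*\bar w\le C'\delta\,2^{-H}.$$
Let H → ∞ and then δ → 0. This shows that τ = 0 almost everywhere. ∎

### Proof of Theorem 3

**Step 1: saturated pairs.** The pair $(\tilde X,B)$ is a linear parametrization of X. For almost every $\tilde X$, the M-unpenalized lasso is unique [18], and
$$\{r:Z^Tr=0,\ \|\tilde X^Tr\|_\infty\le\lambda\}$$
is a polytope of dimension n − m with exactly n − m tight constraints at each vertex. Every vertex ρ thus defines a saturated pair.

Choose m linearly independent vertices. Their vectors ω, padded with zeros, are independent because $\tilde X\omega=\rho$. They depend only on $\tilde X$. For almost every B, the corresponding vectors $b_1,\dots,b_m$ are therefore a basis of $\mathbb R^m$.

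For any of these pairs, let $g^\pm$ be the residuals in (4) for ±s. Scaling a minimizer towards zero does not increase the penalty terms. Hence $(v-g^\pm)^Tg^\pm\ge0$, that is,
$$v^Tg^\pm\ge\|g^\pm\|^2.\tag{9}$$

The subdifferential of $\lambda|\beta_j|\mp\beta_jx_j^T\rho$ at zero contains a neighbourhood of zero. By the optimality conditions, there is $\eta_0>0$ such that $g^\pm=g^\circ$ whenever $\|g^\circ\|<\eta_0$ or $\|g^\pm\|<\eta_0$. The set $F=\{\|g^\circ\|\ge\eta_0\}$ is bounded by the decay condition, so Lemma 2 applies.

**Step 2: all moments are finite.** Return to the original coordinates, with $\nu=\gamma^0+b_i$ the mean of V for the i-th pair. Then $c^TA\theta=b_i^T\nu$. Take
$$\psi(\nu)=\langle\nu\rangle^K\exp(-\delta\langle\nu\rangle^{1/2}),\qquad0<\delta\le1.$$
All constants below are independent of δ. Since $|\mathcal L\psi|\le C\langle\nu\rangle^{1/2}\psi$, inequalities (6) and (7) give
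$$\int T_i\,\psi\,\big(|b_i^T\nu|-C\langle\nu\rangle^{1/2}\big)\,d\nu\le C,$$
where $T_i$ is the function T for the i-th pair.

The gradient of log ψ is bounded. Moving the Gaussian convolution from $\tau_*$ to the other factor therefore gives
$$\int\tau_*(x)\psi(x)\big(C^{-1}|b_i^Tx|-C\langle x\rangle^{1/2}\big)\,dx\le C.$$
Sum over i. Since $\sum_i|b_i^Tx|\ge\|x\|/C$, the summed bracket exceeds one outside a bounded set. Letting δ → 0 shows that $\tau_*$ has moments of every order.

**Step 3: vanishing.** Fix one pair. Add the two inequalities (5) and integrate against $\|\theta\|^{2K}$. With $h=h_K(\|v\|)$ and d = m,
$$\tfrac12\int(\|g^+\|^2+\|g^-\|^2)h\le\int\big\{c^T(g^+-g^-)h-(g^++g^-)^T\nabla h\big\}.$$
Off F we have $g^+=g^-$, and the integrand on the right is nonpositive by (9).

On F we have $\|g^\pm\|\ge\eta_0$ and $\eta_0\le\|v\|\le C$. For large K, (9) and Lemma 3 give
$$(g^\pm)^T\nabla h\ge\eta_0\|g^\pm\|\,h_K'/\|v\|\ge\|c\|\,\|g^\pm\|\,h.$$
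The integrand is again nonpositive. Thus $g^\pm=0$ almost everywhere, which forces $g^\circ=0$ and τ = 0 almost everywhere. ∎

### Proof of Theorem 4

Let S contain all optional variables, and choose s with c ≠ 0. For Λ ≥ 1, draw $\theta\sim N(-\Lambda c,\Lambda I)$. This determines $\gamma^0$. Set
$$\beta^0=\ell s-(X^TX)^{-1}X^TZ\gamma^0,\qquad\text{so that}\qquad\mu=\ell Xs+\check Z\gamma^0.$$
With v defined from the linearized problem,
$$E(v-\theta\mid y)=\zeta:=\frac{v+\Lambda c}{1+\Lambda},\qquad\zeta\sim N\big(0,I/(1+\Lambda)\big).$$

Let $\bar\mu=E(\mu\mid y)$, and let $\hat\mu_t$ be the ridle fit at λ₂ = t. For any tuning rule, the prior average of $R_0-R$ is at most $E\Gamma_\ell$, where
$$\Gamma_\ell=\sup_{t\ge0}\big\{\|\hat\mu_0-\bar\mu\|^2-\|\hat\mu_t-\bar\mu\|^2\big\}.$$
We have $0\le\Gamma_\ell\le\|\hat\mu_0-\bar\mu\|^2$. As in Lemma 1, the right side has an integrable bound independent of ℓ.

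Fix (θ, ε). The linearized estimates of γ are bounded uniformly in t, so for large ℓ all the fits equal their linearized versions. Then
$$\Gamma_\ell=\sup_{t\ge0}\{2g_t^T(c+\zeta)-\|g_t\|^2\},\qquad g_{t,i}=\frac{a_it}{1+a_it}\{-\Lambda c_i+(1+\Lambda)\zeta_i\}.$$
The factors $a_it/(1+a_it)$ have ratios bounded uniformly in t > 0. Hence there is $\eta_1>0$, independent of Λ, such that $g_t^T(c+\zeta)\le0$ for all t whenever $\|\zeta\|\le\eta_1$. Otherwise the supremum is at most $\|c+\zeta\|^2$. Consequently
$$\lim_{\ell\to\infty}E\Gamma_\ell\le Ce^{-\Lambda/C}.$$
Under (2), the same prior average would be at least $\Lambda^{-K}/C$. This is impossible for large Λ. ∎

### Proof of Theorem 5

We use two published facts.

- If the columns of $\tilde X$ are in general position, the lasso is unique and its active columns are independent. For almost every response, its inactive constraints are strict [18].
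- The projection of a point onto a polyhedron with a fixed constraint matrix is Lipschitz in the right-hand side, over nonempty polyhedra and uniformly in the point [19].

Fix $\beta^0$. The residual $r_0$, the active set S of $\hat\beta_0$, and $\xi=V-\gamma^0$ do not depend on $\gamma^0$. Both $r_0$ and ξ have all moments.

Put $t=\tau(V)$, $r=y-\hat\mu$, $g=r-r_0$ and $u=Z^Tr=t\hat\gamma$. Monotonicity of the subdifferential of the ℓ₁ norm gives
$$\|g\|^2\le u^T(V-\hat\gamma)\le u^TV=g^TZV.$$
Hence $\|u\|\le t\|V\|$ and $\|g\|\le\|ZV\|$.

The residual r is the projection of y onto $\{x:\|X^Tx\|_\infty\le\lambda,\ Z^Tx=u\}$, and $r_0$ is the same projection with u = 0. The second fact gives $\|g\|\le C\|u\|$. Together these bounds imply
$$\|g\|\le C\langle V\rangle^{1-\alpha},\qquad\text{so}\qquad\Lambda^{\alpha-1}\|g\|\le C\langle\xi\rangle^{\alpha-1}.$$

For almost every ε, we have $t\|V\|\to0$ as Λ → ∞. The ridle then keeps the signs of $\hat\beta_0$, and its optimality conditions give
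$$g=\{Z(Z^TZ)^{-1}-\tilde X_S(\tilde X_S^T\tilde X_S)^{-1}B_S^T\}u,\qquad\Lambda^{\alpha-1}u\to q(w)w.$$
Now $R_0-R=2E\,g^T(\varepsilon-r_0)-E\|g\|^2$ and $E\,Z^T(\varepsilon-r_0)=0$. Dominated convergence gives the stated limit, with
$$\bar b=B\bar\omega,\qquad\bar\omega=E\,(\tilde X_S^T\tilde X_S)^{-1}\tilde X_S^T(r_0-\varepsilon),$$
where the vector inside the expectation is padded with zeros. The vector $\bar\omega$ depends on the design only through Z and $\tilde X$.

It remains to make $\bar b$ nonzero. For almost every $\tilde X$, one column $\tilde x_j$ is strictly longer than the others. Take $\beta^0=\ell e_j$ and fix ε. Comparing the lasso objective at $\hat\beta_0$ and at $\beta^0$ gives
$$\|\hat\beta_0\|_1\le\ell+O(1),\qquad\|\tilde X\hat\beta_0-\ell\tilde x_j\|=O(\ell^{1/2}).$$
Taking inner products with $\tilde x_j$ shows that the j-th entry of $\hat\beta_0$ is eventually positive. Since $\Pi_{\tilde X_S}r_0$ is bounded, dominated convergence yields
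$$\tilde x_j^T\tilde X\bar\omega=E\,\tilde x_j^T\Pi_{\tilde X_S}(r_0-\varepsilon)\to\lambda.$$
Thus $\bar\omega\ne0$ for some integer ℓ depending only on $\tilde X$. It follows that $B\bar\omega\ne0$ for almost every B. ∎

### Proof of Proposition 1

Condition on $(I-\Pi_Z)y$, which fixes $\hat\beta_0$. Then $ZV=\Pi_Z(y-X\hat\beta_0)$ is normal with identity covariance on the column space of Z and mean $\vartheta=\Pi_Z(\mu-X\hat\beta_0)$. The part of the loss that depends on $\hat\gamma$ is $\|Z\hat\gamma-\vartheta\|^2$. Apply (3) and then Jensen's inequality.

Under full column rank, $R_0$ is bounded, as in Lemma 1. Hence $E\|V-\gamma^0\|^2$ is bounded, which gives (2) with K = 2. ∎

## References

1. Tibshirani R. Regression shrinkage and selection via the lasso. J R Stat Soc B. 1996;58:267–88.
2. Zhai J, Hsu C-H, Daye ZJ. Ridle for sparse regression with mandatory covariates with application to the genetic assessment of histologic grades of breast cancer. BMC Med Res Methodol. 2017;17:12.
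3. Stein C. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proc Third Berkeley Symp. 1956;1:197–206.
4. James W, Stein C. Estimation with quadratic loss. Proc Fourth Berkeley Symp. 1961;1:361–79.
5. Strawderman WE. Minimax adaptive generalized ridge regression estimators. J Am Stat Assoc. 1978;73:623–7.
6. Casella G. Minimax ridge regression estimation. Ann Stat. 1980;8:1036–56.
7. Chernozhukov V, Hansen C, Liao Y. A lava attack on the recovery of sums of dense and sparse signals. Ann Stat. 2017;45:39–76.
8. Liu G. Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100.
9. Liu G. Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933.
10. Yüzbaşı B. Max-test-calibrated Stein shrinkage with honest submodel selection in ultra-high-dimensional regression. arXiv:2609.23070.
11. Hoerl AE, Kennard RW, Baldwin KF. Ridge regression: some simulations. Commun Stat. 1975;4:105–23.
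12. Lawless JF, Wang P. A simulation study of ridge and other regression estimators. Commun Stat Theory Methods. 1976;5:307–23.
13. Brown LD. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann Math Stat. 1971;42:855–903.
14. Brown LD, Hwang JT. A unified admissibility proof. In: Statistical Decision Theory and Related Topics III, vol. 1. Academic Press; 1982.
15. Stein C. Estimation of the mean of a multivariate normal distribution. Ann Stat. 1981;9:1135–51.
16. Baranchik AJ. Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Stanford University; 1964.
17. Strawderman RL, Wells MT. On hierarchical prior specifications and penalized likelihood. IMS Collections. 2012;8:154–80.
18. Tibshirani RJ. The lasso problem and uniqueness. Electron J Stat. 2013;7:1456–90.
19. Yen ND. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. Math Oper Res. 1995;20:695–708.
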